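# Nearly Tight Bounds on Expanded Graphs for Routing Subject to Many Additive QoS Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— A standard way to route under $K$ additive Quality-of-Service (QoS) constraints is to replace each node by several copies and compute one ordinary shortest path in the expanded graph. Xue, Sen, Zhang, Tang and Thulasiraman obtain ratio $K$ with one copy per node, and ratio $1+\epsilon$ with $O((H/\epsilon)^{K-1})$ copies when an $H$-hop feasible path exists. We ask how many copies are needed in the worst case if the expanded graph may be built in unlimited time, but must remain correct when links fail. For constant $K\ge2$ we prove three results. (1) Ratio $1+\epsilon$ requires $\Omega((H/\epsilon)^{K-1}H^{-O(\epsilon^{1/6})})$ copies, so their construction is optimal up to a constant factor when $\epsilon\le\log^{-6}H$. (2) A loss of this form is unavoidable: for $K\ge3$ and fixed $\epsilon$, $O(H^{K-1-\Omega(\epsilon^4)})$ copies suffice. (3) For every fixed ratio $\alpha>1$ and every $\gamma>0$, the optimal exponent of $H$ lies between $c_\gamma K/\alpha^{1+\gamma}-1$ and $2K/\alpha$, where $c_\gamma>0$ depends only on $\gamma$. The bounds are unconditional. They concern the size of expanded graphs, not the running time of arbitrary algorithms. We work with directed networks. The lower bounds also hold for undirected networks if routes must be simple.**

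Keywords: QoS routing, additive constraints, expanded graphs, lower bounds.

## I. Introduction

In the *multi-constrained path* (MCP) problem, each link of a network has $K$ additive weights, such as delay and cost, and we seek a path that respects a budget for each weight. Routing protocols, on the other hand, compute shortest paths for a single length. The usual bridge between the two is an *expanded graph*, also called a layered graph [8]. Each node is replaced by copies that record something about the budgets spent so far, and a shortest path is computed among the copies. When a link fails, its copies disappear and the same computation finds a new route.

The classical approximation schemes for $K=2$ [9], [12] are built on this idea. Xue *et al.* [15] treated every constant $K$. Their algorithm K-Approx uses one copy per node and exceeds the budgets by a factor of at most $K$. Their approximation schemes keep $K-1$ rounded counters in the copies and use the remaining weight as the length. If a feasible path with $H$ hops exists, ratio $1+\epsilon$ then takes $O((H/\epsilon)^{K-1})$ copies per node. The exponent $K-1$ also appears in the later schemes of [16].

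Faster algorithms have since been found. Ashvinkumar, Bernstein and Karczmarz [4] improved the case $K=2$. Ashvinkumar [3] recently obtained near-linear time for fixed $\epsilon$, and stated an extension to every fixed $K$. His recurrence averages over the ticks of random clocks, so it is not a shortest path computation in an expanded graph. These results leave open whether a small expanded graph exists.

Known lower bounds do not settle this question. Those of [1] are conditional bounds on running time, and those of [10] concern tropical circuits for a single linear objective. The closest work is that of Wang [14] on approximate counting in a word of length $H$. He proved that a *deterministic* read-once branching program needs width $\Omega(H/k)^{k-1}$ to estimate $k$ letter counts within $H/(3(k-1))$. He also proved a bound of $H^{\Omega(k)}$ for estimating $k$ parallel binary counts within $H/3$. An expanded graph is more powerful in three ways: it is nondeterministic, its arcs carry real lengths, and it only has to enforce upper bounds.

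We prove that the bound of [15] is nearly optimal despite this power. We also show that the power does help, since the exponent falls strictly below $K-1$ for every fixed $\epsilon$ and $K\ge3$. Finally, we bound the exponent for all ratios between those of the two constructions in [15]. Table I lists the results. To our knowledge, no lower bound with an exponent growing with $K$ was known for this model.

TABLE I. COPIES PER NODE, FOR CONSTANT $K$

| source | ratio | bound | conditions |
|---|---|---|---|
| [15] | $K$ | $1$ | |
| [15] | $1+\epsilon$ | $O((H/\epsilon)^{K-1})$ | $\epsilon\le1$ |
| Theorem 4.1 | $1+\epsilon$ | $\Omega((H/\epsilon)^{K-1}H^{-O(K^2\epsilon^{1/6})})$ | $\epsilon\le1$ |
| Theorem 5.1 | $1+\epsilon$ | $O(H^{K-1-\Omega(\epsilon^4/K^2)})$ | $K\ge3$, fixed $\epsilon\le1$ |
| Theorem 6.1 | $\alpha$ | $\Omega(H^{c_\gamma K/\alpha^{1+\gamma}-1})$ and $O(H^{2K/\alpha})$ | fixed $\alpha>1$, $\gamma>0$ |

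Section II defines the model, and Section III develops the tools for the lower bounds. Sections IV and V give the lower and upper bounds for ratio $1+\epsilon$. Section VI treats arbitrary ratios, and Section VII concludes.

## II. Definition of the Model and Notations

A *network* is a directed graph $G$ with terminals $s\ne t$ and weights $\omega_1(e),\dots,\omega_K(e)\ge0$ on each edge $e$. Parallel edges are allowed, and Section IV explains how to remove them. As in [15], weights are scaled so that all budgets are equal, and we take the common budget to be 1. An $s$–$t$ path is *feasible* if each of its $K$ weights is at most 1.

*Definition 2.1 (Expansion):* An *expansion* of $G$ is a finite directed multigraph with nonnegative arc *lengths*. Each vertex is a copy of a node of $G$. Each arc is a copy of an edge $(u,v)$ and leads from a copy of $u$ to a copy of $v$. Some copies of $s$ are *initial* and some copies of $t$ are *final*. A *route* is a walk from an initial copy to a final copy. Its weights are the sums of the weights of the edges that it follows. The *width* is the largest number of copies of a node.

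*Definition 2.2 ($(\alpha,H)$-expansion):* An expansion is an *$(\alpha,H)$-expansion* if the following holds after any set of edges is deleted together with their copies. If a feasible path with at most $H$ hops survives, then some route survives, and every shortest surviving route has all weights at most $\alpha$.

Let $w_K(\alpha,H)$ be the smallest $q$ such that every network has an $(\alpha,H)$-expansion of width at most $q$. The expansion may depend on the whole network in any way. Without failures, it could simply store one feasible path.

A construction is *local* if every node of every network has the same set of copies, with the same initial and final ones, and the copies of an edge and their lengths depend only on its weights. A local construction that is correct on all networks automatically tolerates failures.

Both constructions of [15] are local. K-Approx is the $(K,H)$-expansion of width 1 with lengths $\max_k\omega_k(e)$. For ratio $1+\epsilon$, replace $\omega_k(e)$ by $\lfloor H\omega_k(e)/\epsilon\rfloor+1$ and put $\tau=\lfloor H/\epsilon\rfloor+H$. The graph $G^{K,\tau}$ of [15] counts weights $2,\dots,K$ up to $\tau$ and uses weight 1 as the length. A feasible $H$-hop path has all new weights at most $\tau$, and hence so does a shortest route. Therefore
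$$w_K(1+\epsilon,H)\le(H/\epsilon+H+1)^{K-1}.\tag{1}$$

When $H=2^J$, an *interval of depth $d$* is one of the $2^d$ equal consecutive blocks of $\{1,\dots,H\}$. The block $\{l+1,\dots,r\}$ has *endpoints* $l$ and $r$. Inner products and norms of functions on $\{1,\dots,H\}$ use the uniform probability measure. The *density* of a function $F$ on $\{0,\dots,H\}$ is $i\mapsto H(F(i)-F(i-1))$. Vectors are compared coordinatewise. We write $\mathrm{Ent}$ for Shannon entropy in nats and $\log$ for $\log_2$. In the proofs, implied constants are absolute unless indicated by a subscript.

## III. Tools for the Lower Bounds

### A. From an Expansion to Small Point Sets

The network $\mathcal N(H,\epsilon,\beta)$ consists of two chains of $H$ hops from $s$ to $t$, with no other common node. Each hop has one edge for every weight vector in $(\epsilon/H)\mathbb Z^K\cap[0,\beta/H]^K$. A *profile* is a function $X:\{0,\dots,H\}\to\mathbb R^K$ with $X(0)=0$, $X(H)=(1,\dots,1)$ and increments in $[0,\beta/H]^K$.

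The next proof labels a state by the largest counts that can reach it, as in [2], [14]. We let the label depend on the length as well.

*Lemma 3.1:* Consider an $(\alpha,H)$-expansion of $\mathcal N(H,\epsilon,\beta)$. For one of the chains, whose $i$th node has $q_i$ copies, there are sets $Q_i\subset\mathbb R^K$ with
$$|Q_i|\le q_i(1+K\alpha H/\epsilon)$$
and the following property. For every profile $X$ there is a function $g$ such that $g(i)\in Q_i$ for all $i$, $g(0)=0$, $g-X$ is nondecreasing, and $g_k(H)\le\alpha+\epsilon$ for all $k$.

PROOF. Every feasible path carries a route, because all other edges may fail. Call the length of its shortest route its *price*. Let $F_1,F_2$ be the largest prices of feasible paths in the two chains, numbered so that $F_1\le F_2$.

Every route in chain 1 of length at most $F_1$ has all weights at most $\alpha$. To see this, delete everything except its underlying path and a feasible path of price $F_2$ in chain 2. Some shortest surviving route follows the former path, so Definition 2.2 applies to it.

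For a copy $p$ and a real number $c$, let $h_k(p,c)$ be the largest $k$th weight of a walk in chain 1 from an initial copy to $p$ of length at most $c$, if such a walk exists. For fixed $p$, the vector $h(p,c)$ is nondecreasing in $c$ and lies in $(\epsilon/H)\mathbb Z^K$. It therefore takes at most $1+K\alpha H/\epsilon$ values in $[0,\alpha]^K$. Form $Q_i$ by collecting these values over all copies of node $i$ and adding $i\epsilon/H$ to each coordinate.

Given $X$, round its increments down to multiples of $\epsilon/H$. This gives a feasible path $e_1,\dots,e_H$ in chain 1. Let $p_0,\dots,p_H$ be a shortest route on it, with prefix lengths $c_i$. Appending an arc to a walk shows that
$$h(p_i,c_i)\ge h(p_{i-1},c_{i-1})+\omega(e_i).$$
Also $h_k(p_H,c_H)\le\alpha$, since $c_H\le F_1$. Hence $g_k(i)=h_k(p_i,c_i)+i\epsilon/H$ has the required properties. □

### B. Two Entropy Inequalities

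Both parts of the next lemma are known. Part (b) is a form of the selection bound of Russo and Zou [13].

*Lemma 3.2:* (a) An integer random variable $Z$ satisfies $\mathrm{Ent}(Z)\le3\sqrt{\mathbb E|Z|}$.

(b) Suppose that $\mathbb Ee^{\lambda S_z}\le e^{\lambda^2v/2}$ for every index $z$ and every $\lambda>0$. Then every discrete random index $Z$, however it depends on the variables $S_z$, satisfies $\mathbb ES_Z\le\sqrt{2v\,\mathrm{Ent}(Z)}$.

PROOF. Gibbs' inequality gives $\mathrm{Ent}(Z)\le\lambda\mathbb E|Z|+\ln\sum_ze^{-\lambda|z|}\le\lambda\mathbb E|Z|+2/\lambda$. For (b), let $p$ be the law of $Z$. Then $\mathbb E[p(Z)e^{\lambda S_Z}]\le\sum_zp(z)\mathbb Ee^{\lambda S_z}\le e^{\lambda^2v/2}$. Jensen's inequality gives $\lambda\mathbb ES_Z\le\mathrm{Ent}(Z)+\lambda^2v/2$. In both cases, optimize over $\lambda$. □

### C. Sketching a Monotone Function

A monotone function is nearly linear at most places and most scales. This principle is familiar in analysis [6]. We need a version that also bounds entropy.

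*Lemma 3.3:* Let $H=2^J$ with $J\ge1$, and let $w,\Lambda>0$. Let $R$ be a random nondecreasing real function on $\{0,\dots,H\}$ with $R(0)=0$ and $R(H)\le w$. There are a set $\mathcal E$ of at most $wH/\Lambda$ positions and discrete random functions $Y_0,\dots,Y_{J-1}$, all determined by $R$, such that
$$\sum_d2^{-d}\,\mathrm{Ent}(Y_d)=O(J),\qquad \sum_d2^d\,\mathbb E\|(R-Y_d)\mathbf 1_{\mathcal E^c}\|_1\le3\sqrt{\Lambda wJ}.\tag{2}$$

PROOF. Put $u(0)=0$ and $u(i)=\min\{R(i),u(i-1)+\Lambda/H\}$. The density $U$ of $u$ lies in $[0,\Lambda]$ and has mean at most $w$. Let $\mathcal E=\{i:u(i)\ne R(i)\}$. Since $U=\Lambda$ on $\mathcal E$, we have $|\mathcal E|\le wH/\Lambda$.

Let $U_c$ be the average of $U$ over intervals of depth $c$. Put $e_c=\mathbb E\|U_{c+1}-U_c\|_1$ and $\rho=\sqrt{\Lambda w/J}$. The differences $U_{c+1}-U_c$ are orthogonal and $\|U\|_2^2\le\Lambda w$, so $\sum_ce_c\le\rho J$.

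At each endpoint $i$ of an interval of depth $d$, round $u(i)$ to the nearest multiple $a(i)\rho2^{-d}$, where $a(i)$ is an integer. Define $Y_d$ by linear interpolation. The unrounded interpolants at depths $c$ and $c+1$ differ pointwise by at most $2^{-c}|U_{c+1}-U_c|$. Thus
$$\mathbb E\|u-Y_d\|_1\le\rho2^{-d}+\sum_{c\ge d}2^{-c}e_c.$$
Multiplying by $2^d$ and summing gives at most $3\rho J$, which is the second bound.

The function $Y_d$ is determined by $a(H)$ and the integers $2a((l+r)/2)-a(l)-a(r)$, where $l,r$ are the endpoints of an interval of depth $c<d$. We have $|a(H)|\le1+2^d\sqrt J$. Each of the other integers has absolute value at most $2+2^{d-c}|U_{c+1}-U_c|/\rho$, evaluated on its interval. Lemma 3.2(a) and concavity give
$$\mathrm{Ent}(Y_d)=O\Big(2^{d/2}J^{1/4}+\sum_{c<d}2^{(c+d)/2}(1+e_c/\rho)\Big).$$
Multiplying by $2^{-d}$ and summing proves the first bound. □

## IV. A Lower Bound for Ratio $1+\epsilon$

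*Theorem 4.1:* There is an absolute constant $C$ such that, for all $K\ge2$, $H\ge4$ and $0<\epsilon\le1$,
$$w_K(1+\epsilon,H)\ge e^{-CK^2}\,(H/\epsilon)^{K-1}\,H^{-CK^2\epsilon^{1/6}}.$$

We use a random profile that fluctuates a little at every scale. The surplus $g-X$ is monotone and small, so it can cancel these fluctuations at only a few scales. Almost every binary digit of $g(i)$ is then unpredictable, which forces $Q_i$ to be large.

### A. A Random Profile

Since $w_K$ is nondecreasing in $H$, we may assume that $H=2^J$ with $J\ge2$. Put $\sigma_0=\sigma_{J-1}=1/2$, and $\sigma_d=1/(2\sqrt J)$ for $0<d<J-1$.

Each coordinate of $X$ is an independent multiplicative cascade [11]. The interval of depth 0 has mass 1. An interval $I$ of depth $d<J$ passes the fractions $(1+\sigma_d\xi_I)/2$ and $(1-\sigma_d\xi_I)/2$ of its mass to its left and right halves. The variables $\xi_I$ are independent and uniform on $[-1,1]$. Let $X_k(i)$ be the mass of the first $i$ positions in the $k$th cascade.

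The mass $x$ of a single position is at most $\beta/H$, where $\beta=e^{1+\sqrt J}$. Since $\sum_d\sigma_d^2\le3/4$, we also have $\mathbb E[1/x]\le H\prod_d(1-\sigma_d^2)^{-1}\le4H$. By convexity, the total mass $\mu$ of any $r\ge1$ fixed positions satisfies
$$\mathbb E[1/\mu]\le4H/r.\tag{3}$$

Apply Lemma 3.1 to a $(1+\epsilon,H)$-expansion of $\mathcal N(H,\epsilon,\beta)$, and put $R=g-X$. Every coordinate of $R$ is nondecreasing, starts at 0 and is at most $2\epsilon$.

### B. Predicting One Digit

Let $D=J+\lfloor\log(1/\epsilon)\rfloor$. Partition $\mathbb R^K$ into unit cubes, shifted by an independent uniform vector of $[0,1)^K$. Refine the partition in steps $(j,k)$, for $1\le j\le D$ and $1\le k\le K$ in lexicographic order. Step $(j,k)$ halves every cell in coordinate $k$.

Let $P$ and $P'$ be the cells containing a point $z$ just before and just after this step. Define
$$\varphi_{i,j,k}(z)=2|Q_i\cap P'|/|Q_i\cap P|-1,$$
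with value 0 if $Q_i\cap P$ is empty. This function lies in $[-1,1]$ and takes opposite constant values on the two halves of $P$.

For $z\in Q_i$, the product of the numbers $1+\varphi_{i,j,k}(z)$ telescopes and is at least $2^{KD}/|Q_i|$. Write $\operatorname{avg}_i$ for the average over *odd* $i$. Since $\ln(1+\varphi)\le\varphi$,
$$\operatorname{avg}_i\ln|Q_i|\ge KD\ln2-\sum_{j,k}L_{j,k},\qquad L_{j,k}=\mathbb E\operatorname{avg}_i\varphi_{i,j,k}(g(i))\le1.\tag{4}$$

*Lemma 4.2:* Let $0\le d<J$, and let $Y$ be a discrete random $\mathbb R^K$-valued function determined by $X$. Then
$$L_{j,k}\le O\Big(\sqrt{2^{d-j}/\sigma_d}+\sqrt{2^{-d}\mathrm{Ent}(Y)}+\sum_{l=1}^K\mathbb E\big\|\min\{1,2^j|R_l-Y_l|\}\big\|_1\Big).\tag{5}$$

PROOF. The values of $\varphi_{i,j,k}$ at $g(i)$ and $X(i)+Y(i)$ agree unless the shifted grid of side $2^{-j}$ separates these points. Given $X$, this has probability at most $\sum_l\min\{1,2^j|R_l(i)-Y_l(i)|\}$. The last term of (5) therefore pays for replacing $g$ by $X+Y$.

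For a fixed function $y$, put $T_y=\operatorname{avg}_i\varphi_{i,j,k}(X(i)+y(i))$. Let $\mathcal F$ consist of the shift and all cascade variables except those of depth $d$ in coordinate $k$.

An odd $i$ lies strictly between the endpoints of one interval $I$ of depth $d$. Let $r_i\ge1$ be its distance from the nearer endpoint, and let $\mu_i$ be the mass between $i$ and that endpoint in coordinate $k$. This mass equals $1\pm\sigma_d\xi_I$ times an $\mathcal F$-measurable number. The value of $X_k$ at the endpoint is also $\mathcal F$-measurable. Given $\mathcal F$, then, $X_k(i)$ is an affine function of $\xi_I$ alone. Its slope has absolute value $\kappa_i\ge\frac23\sigma_d\mu_i$.

The integral of $\varphi_{i,j,k}$ along any segment in direction $k$ is at most $2^{1-j}$ in absolute value, because whole cells contribute zero. Hence, for every $y$,
$$\mathbb E[T_y\mid\mathcal F]\le\operatorname{avg}_i\min\{1,2^{-j}/\kappa_i\}\le\operatorname{avg}_i\sqrt{2^{-j}/\kappa_i}.$$
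The right side does not depend on $y$. We have $\operatorname{avg}_ir_i^{-1/2}=O(\sqrt{2^d/H})$, so by (3) its expectation is $O(\sqrt{2^{d-j}/\sigma_d})$.

Given $\mathcal F$, the variable $T_y$ is an average of $2^d$ independent variables in $[-1,1]$, one for each interval. By Hoeffding's lemma, $S_y=T_y-\mathbb E[T_y\mid\mathcal F]$ satisfies the hypothesis of Lemma 3.2(b) with $v=2^{-d}$. This bounds $\mathbb ES_Y$ by the middle term of (5). □

### C. Summing Over the Digits

PROOF OF THEOREM 4.1. Put $\eta=\epsilon^{1/6}$, $b=\lceil2\log(1/\eta)\rceil$ and $a=b+\lceil\frac12\log J\rceil$. Then
$$2^{-b}\le\eta^2,\qquad 2^{-a}\sqrt J\le\eta^2,\qquad 2^{a+b}\le8\sqrt J/\eta^4.$$
Fix $k$. We divide the digits $j\le D$ into three ranges, some of which may be empty.

*Leading digits: $j<a+b$.* Taking $d=0$ and $Y=0$ in (5) gives $L_{j,k}\le O(2^{-j/2}+K\epsilon2^j)$. The digits with $2^j\le1/\epsilon$ contribute $O(K)$ in total. Since $\epsilon2^{a+b}\le8\eta^2\sqrt J$, there are at most $3+\eta J$ other digits in this range, and each contributes at most 1.

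*Middle digits: $a+b\le j<a+J$.* Apply Lemma 3.3 to each coordinate of $R$, with $w=2\epsilon$ and $\Lambda=\eta^4$. In (5), take $d=j-a$ and let $Y$ consist of the $K$ sketches of depth $d-b$.

The first term of (5) is $O(\eta)$ for each $j$. By (2) and Cauchy–Schwarz, the second terms sum to $O(\sqrt{J\cdot2^{-b}KJ})=O(\sqrt K\eta J)$. Each exceptional set has measure at most $2\eta^2$, so the third terms sum to at most
$$K\big(2\eta^2J+2^{a+b}\cdot3\sqrt{2\eta^{10}J}\big)=O(K\eta J).$$

*Remaining digits.* These satisfy $a+J\le j\le D$. Take $d=J-1$, so that the first terms of (5) sum to $O(1)$. Obtain $Y$ by rounding $R$ down to multiples of $2^{(D-j)/2}\epsilon/H$. Since $2^D\le H/\epsilon$, the third term is at most $K2^{-(D-j)/2}$.

Measured in this rounding unit, the increments of each coordinate of $Y$ are nonnegative integers with average at most $2\cdot2^{-(D-j)/2}$. Lemma 3.2(a) gives $\mathrm{Ent}(Y)=O(KH2^{-(D-j)/4})$. The second term is therefore $O(\sqrt K2^{-(D-j)/8})$, and this range contributes $O(K)$.

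Adding the ranges and summing over $k$, we obtain from (4)
$$\operatorname{avg}_i\ln|Q_i|\ge K\ln(H/\epsilon)-O(K^2(1+\eta J)).\tag{6}$$
Since $|Q_i|\le3Kq_iH/\epsilon$, the theorem follows. □

The proof bounds the geometric mean of $q_i$ over $H/2$ nodes, so it also bounds the total size of the expansion. To remove parallel edges, subdivide every edge. An $(\alpha,2H)$-expansion of the resulting simple graph yields an $(\alpha,H)$-expansion of the original one by composing pairs of arcs. For fixed $K$ and $\epsilon$, the simple graph has $n=H^{1+o(1)}$ nodes and $m=O(n)$ edges, and its expansions need
$$m\,n^{K-1-CK^2\epsilon^{1/6}-o(1)}$$
vertices. This nearly matches the size $O(m(n/\epsilon)^{K-1})$ in [15].

The simple $s$–$t$ paths in the undirected version of $\mathcal N$ are exactly the forward paths. If shortest routes are required to follow simple paths, deleting all backward arcs gives an expansion of the directed network. Our lower bounds thus apply to that undirected model too.

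## V. A Smaller Expansion for Fixed $\epsilon$

The loss in Theorem 4.1 cannot be removed. Every word has a scale at which its letter frequencies barely change; compare the local repetition lemma of [7]. An expansion can guess this scale and cross it with one counter in place of $K-1$.

Put $\delta=\epsilon/5$, $r=K-1$ and $L=\lceil r^3/\delta^4\rceil$. Let $B$ be the smallest positive multiple of $r$ for which $N=B^L/r\ge H/\delta$. Put $T=B^L$ and $\theta=N-H\ge(1-\delta)N$. Algorithm 1 is a nondeterministic machine that reads words over the letters $2,\dots,K$ and pays penalties.

**Algorithm 1** SkipScale

- **Step_1** Guess $c\in\{0,\dots,L-1\}$ and put $\ell=B^c$. Set the vector $A$ to zero.
- **Step_2** Either accept, or guess $p\in[0,1]^r$ whose entries are multiples of $1/\lceil r/\delta\rceil$ and add $B\ell p$ to $A$. No entry of $A$ may exceed $(1+\delta)N$.
- **Step_3** Repeat $B$ times: read $\ell$ letters, let $y$ be their count vector, and pay $\sum_k\max\{0,y_k-\ell p_k\}$. Then return to Step_2.

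The copies of a node are the states of this machine. Starting states are initial and accepting states are final. An edge $e$ has a copy from one state to another if the machine can make this move on some word containing at least $\lceil\theta\omega_k(e)\rceil$ letters $k$, for every $k\ge2$. The length of the copy is $\omega_1(e)+\pi/(\delta N)$, where $\pi$ is the least penalty of such a move. This construction is local.

*Theorem 5.1:* For $K\ge3$ and $0<\epsilon\le1$, the construction is a $(1+\epsilon,H)$-expansion of width $O_{K,\epsilon}(H^{K-1-(K-2)/L})$, where $L=\lceil(K-1)^3(5/\epsilon)^4\rceil$.

PROOF. A state records $c$, $p$, $A$, the repetition number and the current counts. Up to a factor depending on $K$ and $\epsilon$, the number of states is
$$(T/(B\ell))^r\cdot B\cdot\ell^r=T^r/B^{r-1}.$$
Since $T=O_{K,\epsilon}(H)$ and $B=T^{1/L}$, the width is as claimed.

Consider a word with exactly $N$ occurrences of each letter, so that its length is $T$. Cut it into blocks of length $B^c$, and let $F_c(i)$ be the frequency vector of the block containing position $i$. The differences $F_c-F_{c+1}$ are orthogonal, and their mean squared Euclidean norms sum to at most 1. For some $c<L$, the mean $\ell_1$ distance between $F_c(i)$ and $F_{c+1}(i)$ is therefore at most $\sqrt{r/L}\le\delta^2/r$.

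Let the machine guess this $c$, and let each $p$ be the current value of $F_{c+1}$ rounded up. The entries of $A$ stay at most $N+T\delta/r=(1+\delta)N$. The word is accepted with penalty at most $T\delta^2/r=\delta^2N$.

A feasible path with at most $H$ hops requires at most $\theta+H=N$ occurrences of each letter. By padding the word of its last edge, we obtain a route on this path of length at most $1+\delta$.

Conversely, take any route of length at most $1+\delta$. Its first weight is at most $1+\delta$, and its penalty is at most $2\delta N$. In the word that it reads, each letter $k$ occurs at most $A_k$ plus the penalty times, hence at most $(1+3\delta)N$ times. Its other weights are thus at most $(1+3\delta)/(1-\delta)\le1+5\delta=1+\epsilon$. □

## VI. Bounds for Arbitrary Ratios

*Theorem 6.1:* For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $K\ge2$ and $\alpha>1$,
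$$\Omega_{K,\alpha,\gamma}\big(H^{c_\gamma K/\alpha^{1+\gamma}-1}\big)\le w_K(\alpha,H)\le O_{K,\alpha}\big(H^{2K/\alpha}\big).$$

The surplus may now be much larger than the profile, so Section IV does not apply. We show instead that a function $g$ with few possible values cannot follow a profile whose mass concentrates slowly. Repeating the concentration then exhausts the ratio $\alpha$.

### A. One Stage of Concentration

Fix an integer $M\ge8$. Let $J\ge M^4$ and $\sigma=1/\lceil\sqrt J/M^2\rceil$, so that $M^2/2\le\sigma\sqrt J\le M^2$. We define a random function $f=1+\sum_{c<J}\Delta_c$ on $\{1,\dots,2^J\}$, one depth at a time.

On an interval of depth $c$ where the sum so far is 0 or $M$, put $\Delta_c=0$. On every other such interval, $\Delta_c$ equals $\sigma\xi$ on the left half and $-\sigma\xi$ on the right half, for an independent uniform sign $\xi$. Then $0\le f\le M$, and $f$ has average 1.

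At each position we see a random walk whose expected absorption time is $(M-1)/\sigma^2\le4J/M^3$. Thus $\Pr[0<f<M]\le4/M^3$ and $M\Pr[f=M]\ge1-4/M^2$. With $0\ln0=0$, this gives
$$\mathbb E\langle f,\ln f\rangle\ge(1-4/M^2)\ln M-4/M^3\ge\ln M-1.\tag{7}$$

The next proof charges different scales to different digits of $g$. Adding up information across scales is also the approach of [5] to the coin problem.

*Lemma 6.2:* There are constants $C_M$ and $J_M$ such that the following holds for $J\ge J_M$ and every $N$. Let $f_1,\dots,f_N$ be independent copies of $f$. Let $g_1,\dots,g_N$ be random nondecreasing functions, depending on the $f_k$ in any way, with $g_k(0)=0$, $g_k(2^J)=1$ and densities $\Gamma_k$. If each vector $g(i)$ has at most $q$ possible values, then
$$\sum_k\mathbb E\langle f_k,\ln(1+\Gamma_k)\rangle\le N+C_M(\ln q)/J.$$

PROOF. *Reduction to nearby scales.* View the positions as a circle. Rotate the dyadic intervals by an independent uniform shift $\tau\in\{1,\dots,2^J\}$, and call the results *arcs*. Fix a coordinate and omit its index. Let $A_d$ be the average of $\Gamma$ over arcs of depth $d$, and put
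$$b_d=(A_{d+1}-A_d)/(1+A_d).$$
On the two halves of an arc of depth $d$, the function $b_d$ takes opposite constant values in $(-1,1)$. Moreover,
$$0\le\ln(1+\Gamma)=\ln2+\sum_d\ln(1+b_d).$$
Averaging, and using $\frac12\ln(1-b^2)\le-b^2/2$, gives $\sum_d\|b_d\|_2^2\le2$. Using $\ln(1+b)\le b$ and $\langle1,b_d\rangle=0$ gives
$$\langle f,\ln(1+\Gamma)\rangle\le\ln2+\sum_{c,d}\langle\Delta_c,b_d\rangle.\tag{8}$$

If $d\ge c$, then $\Delta_c$ is constant on all but at most $2^{c+1}$ arcs of depth $d$. If $d<c$, its average on any arc of depth $d+1$ is at most $4\sigma2^{d-c}$ in absolute value. In both cases,
$$|\langle\Delta_c,b_d\rangle|\le4\sigma2^{-|c-d|/2}\|b_d\|_2.$$
The terms of (8) with $|c-d|>p$ therefore sum to $O(2^{-p/2}M^2)$. Fix $p=p(M)$ so that this is at most $0.1$.

*A short description of $g$.* Let $\lambda\ge2$ be a power of two, to be chosen later. Put $\Lambda=\lambda^8$, $r=\log\Lambda$ and $\delta_d=2^{-d}/(\Lambda\sqrt J)$ for every integer $d$. Lemma 3.3, applied to $g_k$ with $w=1$, gives a set $\mathcal E_k$ and sketches $Y_{k,d}$. Let $\theta$ be independent and uniform on $[0,\delta_{-4r})$.

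Let $z_d(i)$ be the vector whose $k$th entry is a star if $i\in\mathcal E_k$, and $\lfloor(g_k(i)+\theta)/\delta_d\rfloor$ otherwise. Given $\theta$, it has at most $2^Nq$ values, and it determines $z_{d-1}(i)$. By telescoping,
$$\sum_{d=r}^{J-1}\mathrm{Ent}\big(z_d(i)\mid z_{d-4r}(i),\theta\big)\le4r\ln(2^Nq).\tag{9}$$

For $r\le d<J$, let $Z_d$ list the vectors $z_d(i)$ at the $2^{d+1}$ endpoints of the arcs of depth $d+1$. Each endpoint is uniform in $\{1,\dots,2^J\}$. We describe $Z_d$ in three parts.

1. Give the sketches $Y_{k,d-r}$.
2. For each endpoint and each $k$, say whether the entry is a star. If it is not, give the difference between the $k$th entry of $z_{d-4r}(i)$ and $\lfloor(Y_{k,d-r}(i)+\theta)/\delta_{d-4r}\rfloor$. Use difference 0 for a star.
3. Refine each $z_{d-4r}(i)$ to $z_d(i)$.

A star has probability at most $1/\Lambda$. At an unstarred entry, the absolute difference in part 2 has mean $|g_k(i)-Y_{k,d-r}(i)|/\delta_{d-4r}$ over $\theta$. By (2), the expected absolute difference, averaged over $i$ and summed over $d$, is at most $3J\Lambda^{-3/2}$. Apply (2) to part 1, Lemma 3.2(a) and concavity to part 2, and (9) to part 3. We obtain
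$$\sum_{d=r}^{J-1}2^{-d}\,\mathrm{Ent}(Z_d\mid\tau,\theta)=O\big(NJ\lambda^{-4}+r(N+\ln q)\big).\tag{10}$$

*Recovering $b_d$.* Fix a coordinate again. The mass of an arc is the difference of $g$ at its endpoints, plus 1 if it wraps around. Suppose that the endpoints and the midpoint of an arc of depth $d\ge r$ are unstarred. Then $(Z_d,\tau,\theta)$ gives nonnegative estimates of $A_d$ and $A_{d+1}$ on this arc, with error $O(2^d\delta_d)$. Since $A_{d+1}\le2A_d$, these estimates give $b_d$ with error $O(1/(\Lambda\sqrt J))$.

Let $\hat b_d$ be this estimate, truncated to $[-\lambda/\sqrt J,\lambda/\sqrt J]$. Put $\hat b_d=0$ on all other arcs, and everywhere if $d<r$. Truncating $b_d$ changes it by at most $b_d^2\sqrt J/\lambda$. The arcs affected by a star have expected measure at most $3/\Lambda$ at each depth. Using $\sum_d\|b_d\|_2^2\le2$ and Cauchy–Schwarz,
$$\mathbb E\sum_d\|b_d-\hat b_d\|_1\le r+O(\sqrt J/\Lambda)+2\sqrt J/\lambda+\sqrt{6J/\Lambda}.$$
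Replacing $b_d$ by $\hat b_d$ in the terms of (8) with $|c-d|\le p$ costs at most $(2p+1)\sigma$ times this amount. That is $O_M(r/\sqrt J+1/\lambda)$ per coordinate.

*Bounding the correlations.* Fix $\tau$, $\theta$ and a possible value of $Z_d$. These specify deterministic functions $\hat b_{k,d}$. Given the signs of depth less than $c$, the expression $\sum_k\langle\Delta_{k,c},\hat b_{k,d}\rangle$ is a sum of $N2^c$ independent symmetric terms. Each is at most $2^{-c}\sigma\lambda/\sqrt J$ in absolute value. For the actual random $Z_d$, Lemma 3.2(b) therefore gives
$$\mathbb E\sum_k\langle\Delta_{k,c},\hat b_{k,d}\rangle\le\frac{\sigma\lambda}{\sqrt J}\sqrt{2N2^{-c}\,\mathrm{Ent}(Z_d\mid\tau,\theta)}.$$
Sum over $|c-d|\le p$, and use Cauchy–Schwarz and (10). Altogether, the sum in the lemma is at most
$$(\ln2+0.1)N+O_M\Big(N/\lambda+Nr/\sqrt J+\lambda\sqrt{rN(N+\ln q)/J}\Big).$$
Choose $\lambda$ large in terms of $M$, and then choose $J_M$ large. The error term becomes at most $0.1N+O_M(\sqrt{N(\ln q)/J})$, which is at most $0.2N+C_M(\ln q)/J$. Since $\ln2+0.3<1$, the lemma follows. □

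### B. Repeating the Stage

PROOF OF THEOREM 6.1. For the upper bound, put $a=\lceil\alpha\rceil-1\ge\alpha/2$. Divide the weights into $\lceil K/a\rceil$ groups of size at most $a$, and replace each group by its sum divided by $a$. Feasible paths stay feasible. Ratio $\alpha/a>1$ for the new weights implies ratio $\alpha$ for the old ones. By (1), the exponent is at most $\lceil K/a\rceil-1\le2K/\alpha$.

For the lower bound, choose an integer $M\ge8$ with $2/(\ln M-2)\le\gamma/2$, and put
$$S=\left\lceil\frac{1+\ln(\alpha+1)}{\ln M-2}\right\rceil.$$
Then $SM^S=O_\gamma(\alpha^{1+\gamma})$. By monotonicity, it suffices to treat $H=2^{JS}$ with $J\ge J_M$.

Build each coordinate of a profile in $S$ stages. At stage 0 there is one block, of mass 1. To pass to the next stage, cut each block $I$ into $2^J$ equal parts. Give part $i$ the mass $\mu_k(I)f(i)/2^J$, where $\mu_k(I)$ is the mass of $I$. We use an independent copy of $f$ for every block and coordinate. Masses at stage $j$ are at most $(M/2^J)^j$.

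Apply Lemma 3.1 to an $(\alpha,H)$-expansion of $\mathcal N(H,1,M^S)$, and put $Q=\max_i|Q_i|$. Let $\nu_k(I)\ge\mu_k(I)$ be the increment of $g_k$ over $I$. Omitting terms of zero mass, define
$$\Phi_j=\mathbb E\sum_k\ \sum_{I\text{ of stage }j}\mu_k(I)\ln\frac{\nu_k(I)}{\mu_k(I)}.$$
Then $\Phi_0\le K\ln(\alpha+1)$ and $\Phi_S\ge0$.

Fix a block $I$ of stage $j<S$, and condition on all masses at that stage. For each $k$ with $\mu_k(I)>0$, restrict $g_k$ to the endpoints of the parts of $I$, and rescale it to increase from 0 to 1. Let $\Gamma_k$ be its density. Each rescaled vector is determined by three values of $g$, so it has at most $Q^3$ possible values.

The contribution of $I$ to $\Phi_{j+1}-\Phi_j$ is the expectation of
$$\sum_k\mu_k(I)\big(\langle f_k,\ln\Gamma_k\rangle-\langle f_k,\ln f_k\rangle\big),$$
where positions with $f_k=0$ are omitted. Apply Lemma 6.2 to the coordinates with $\mu_k(I)>x$, and integrate over $0<x<(M/2^J)^j$. Together with (7), this bounds the conditional expectation by
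$$-(\ln M-2)\sum_k\mu_k(I)+3C_M(M/2^J)^j(\ln Q)/J.$$
There are $2^{Jj}$ blocks at stage $j$, and their masses total $K$ over all coordinates. Summing over blocks and stages gives
$$0\le K\ln(\alpha+1)-KS(\ln M-2)+3C_MM^S(\ln Q)/J.$$
By the choice of $S$,
$$\ln Q\ge\frac{K\log H}{3C_MSM^S}\ge c_\gamma\frac{K}{\alpha^{1+\gamma}}\ln H.$$
By Lemma 3.1, the width is at least $Q/(1+K\alpha H)$. □

### C. Ratios Close to $K$

The lower bound of Theorem 6.1 is trivial when $\alpha$ is close to $K$. For local constructions, a standard pumping argument covers this range.

*Proposition 6.3:* Let $1\le\alpha<K\le H$. A local construction of $(\alpha,H)$-expansions has width $q\ge(1-\alpha/K)\lfloor H/K\rfloor$.

PROOF. Put $N=\lfloor H/K\rfloor$, and assume that $q<N$. Let $P$ be a path of $K$ phases. Phase $k$ has $N$ edges, each with $k$th weight $1/N$ and all other weights 0. Take a shortest route on $P$. Within each phase, its sequence of states decomposes into a path with fewer than $q$ arcs and cycles with at most $q$ arcs each.

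Among all these cycles, choose one of least mean length, say in phase $k$. Delete the cycles of all other phases, which removes at least $(K-1)(N-q)$ arcs. Insert as many further turns of the chosen cycle as fit into the number of deleted arcs. The new route is no longer than the old one, and it follows a path $P'$ with $\omega_k(P')\ge K(1-q/N)$.

In the network formed by $P$ and $P'$ in parallel, $P$ is feasible and some shortest route follows $P'$. Hence $\alpha\ge K(1-q/N)$. □

Together with the grouping construction, this shows that the optimal local width is $\Theta_{K,\alpha}(H)$ for $\lceil K/2\rceil<\alpha<K$.

## VII. Conclusions

We have bounded the size of expanded graphs that reduce the MCP problem to one shortest path computation and remain correct under link failures. For constant $K$, the width $(H/\epsilon)^{K-1}$ of [15] is optimal up to a constant factor when $\epsilon\le\log^{-6}H$, and up to a factor $H^{o(1)}$ whenever $\epsilon\to0$. For fixed $\epsilon$ and $K\ge3$, the exponent can be lowered, by an amount between $\Omega_K(\epsilon^4)$ and $O_K(\epsilon^{1/6})$. For every fixed ratio, the exponent still grows linearly with $K$. In particular, the near-linear running time of [3] cannot be reproduced by a near-linear expansion of this kind.

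Two questions remain open: the exact power of $\epsilon$ in the saving, and whether the factor $\alpha^\gamma$ can be removed from Theorem 6.1.
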